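# Reinforcement Learning with Value Trees in Unknown Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning along one trajectory of a discounted Markov decision process with $n$ binary variables. The process is a dynamic Bayesian network without arcs between post-action nodes, and its probability tables and rewards are unknown decision trees of depth $k$. On reachable states, its optimal value function is an unknown tree of depth $d$. Given $d$ and $k$, we construct a learner that uses no planning oracle, simulator or resets. Its expected regret after $T$ steps is at most $\sqrt{n^{\min(d,k)}T}$ times a polynomial in $n$, $2^k$, the number of actions, the effective horizon and $\log T$. Its running time is $n^{2\max(d,k)}$ times a polynomial. For fixed depths, the exponent $\min(d,k)$ is optimal up to an additive constant. A learner with such regret cannot run in time $n^{o(d)}$ under the randomized exponential time hypothesis, nor in time $n^{o(k)}$ if sparse noisy parities are hard. The upper bounds extend to approximate value trees, at an additional loss per step.

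## 1 Introduction

Decision trees play two roles in structured dynamic programming. They describe the probability tables of a dynamic Bayesian network (DBN), and they describe the value function. Boutilier and Dearden [7] keep value trees small by pruning them and labeling their leaves with ranges. Their algorithm, ASVI, requires a known model, and they close by proposing to carry the idea over to reinforcement learning (RL). This raises a basic question: what does the existence of a simple value tree buy an agent that knows neither that tree nor the network?

Work on RL in DBNs has met two obstacles. The first is planning. The standard sample and regret bounds assume an oracle that solves the estimated model [18, 19, 20], which is intractable in general. Szita and Lőrincz [23] avoid the oracle but compete only with the output of an approximate planner. Deng, Devic and Juba [10] avoid it for known structure and a linear value function that admits efficient variable elimination.

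The second obstacle is structure learning. If each variable has $k$ unknown parents, general bounds on the experience required grow as $n^{\Omega(k)}$ [21, 11, 20]. Under additional assumptions, Guo and Brunskill [16] replace $k$ by the in-degree of the features needed for optimal behavior.

Aggregation methods give guarantees of another kind. Dong, Van Roy and Zhou [12] allow arbitrary dynamics, but must be given a partition on which the optimal Q-function is nearly constant. Wen and Van Roy [25] treat general Q-function classes in deterministic systems. Golowich, Moitra and Rohatgi [15] learn with an unknown tree of logarithmic depth, using polynomially many samples and quasi-polynomial time. Their tree must decode a block MDP, so its leaves determine rewards and transitions. In a value tree, states that share a leaf may have different dynamics and different optimal actions.

In this paper we show that a shallow value tree addresses both obstacles. With tables of depth $k$ and a value tree of depth $d$, *the smaller depth governs regret and the larger governs computation*. Suppose, for example, that $d$ is constant and $k=\log_2 n$. Then polynomially many steps suffice for small average regret, whereas the structure-learning bounds are $n^{\Omega(\log n)}$. If $k$ is constant and $d=\log_2 n$, polynomially many steps again suffice. In both cases the total time is quasi-polynomial, with no oracle.

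Section 2 gives the model and the main theorem. Section 3 describes a device for maintaining upper ranges when the right tree is unknown. Section 4 applies it to values, and reduces RL with a shallow value tree to sequential prediction for any class of dynamics. Section 5 applies it to probabilities. Section 6 proves the lower bounds, of which those on time are conditional.

## 2 Unknown MDPs and Their Tree Representations

States are vectors $x\in\{0,1\}^n$, and there are $A$ actions. Action $a$ in state $x$ produces an *outcome* $o=(o_0,\dots,o_n)\in\{0,1\}^{n+1}$ with probability $P(o\mid x,a)$. The bit $r=o_0$ is the reward, and the other bits form the next state $x'$. A *depth-$k$ network* is an MDP in which

$$P(o\mid x,a)=\prod_{j=0}^nP_j(o_j\mid x,a)$$

and every function $P_j(1\mid\cdot,a)$ is a decision tree of depth at most $k$. A reward tree with values in $[0,1]$ fits this format after randomized rounding.

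Let $\beta\in[0,1)$ be the discount factor and $H=1/(1-\beta)$. We scale values to lie in $[0,1]$, so the backups are

$$B_aV(x)=\mathbb E[(1-\beta)r+\beta V(x')\mid x,a],\qquad BV=\max_aB_aV,$$

and $V^*=BV^*$. The learner acts for $T\ge2$ steps from a state $x_1$. Let $X$ be the set of states reachable from $x_1$. The *regret* against a function $\ell$ is

$$\mathrm{Reg}(\ell)=\sum_{t=1}^T\bigl(\ell(x_t)-r_t\bigr).$$

If $G_t=(1-\beta)\sum_{i\ge0}\beta^ir_{t+i}$, then $G_t-r_t=\beta H(G_{t+1}-G_t)$. Thus $\mathrm{Reg}(V^*)$ is within $H$ of $\sum_t(V^*(x_t)-G_t)$, the total shortfall of the learner's returns.

A *$d$-cell*, for $0\le d\le n$, is a set of states obtained by fixing $d$ variables. There are $N_d=2^d\binom nd$ of them, and

$$N_d\le2n^d,\qquad 2^dN_d\le11n^d.\tag{1}$$

A tree of depth at most $d$ can be padded so that its leaves are $2^d$ such cells.

We compete with the best lower ranges that depth $d$ can support. For $x\in X$, put

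$$\Phi V(x)=\max_{C\ni x}\ \min_{y\in C\cap X}BV(y),$$

where $C$ ranges over $d$-cells. This is a backup followed by a max-plus projection [2, 4]. The map $\Phi$ is monotone and satisfies $\Phi(V+c)=\Phi V+\beta c$, so it is a contraction. Its fixed point $L$ satisfies $0\le L\le V^*$. Call a tree $\ell$ *certifiable* if it has depth at most $d$, has values in $[0,1]$, and satisfies $\ell\le L$ on $X$.

**Prop. 1** *In (a) and (b), trees have depth at most $d$ and values in $[0,1]$. All inequalities between functions are on $X$.*

*(a) A tree with $\ell\le B\ell$ is certifiable. This includes any tree that agrees with $V^*$ on $X$.*

*(b) If $\ell_0=0$ and $\ell_{i+1}\le B\ell_i$, then all the trees $\ell_i$ are certifiable.*

*(c) Let $f$ be a tree of any depth with $|f-V^*|\le\sigma$. Suppose every transition from $X$ lands in a leaf of $f$ deeper than $d$ with probability at most $\zeta$. Then there is a certifiable $\ell$ such that every learner satisfies*

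$$\mathbb E\,\mathrm{Reg}(V^*)\le\mathbb E\,\mathrm{Reg}(\ell)+H(2\sigma+\zeta)T+1.$$

*Proof.* If a depth-$d$ tree satisfies $\ell\le BV$, then $\ell\le\Phi V$: take $C$ to be the leaf containing $x$. Monotonicity and convergence of the iterates of $\Phi$ give (a). Induction gives (b).

For (c), let $\xi=H((1+\beta)\sigma+\beta\zeta)$. Set $\ell=0$ on the deep leaves. Elsewhere let $\ell$ be $f-\xi$ clipped to $[0,1]$. This is a tree of depth at most $d$, and $\ell\ge V^*-\sigma-\xi-\mathbf 1_{\rm deep}$. Hence

$$B\ell\ge V^*-\beta(\sigma+\xi+\zeta)\ge f-\xi.$$

Also $B\ell\ge0$, so (a) applies. For $t\ge2$ we have $\mathbb E[V^*(x_t)-\ell(x_t)]\le\sigma+\xi+\zeta=H(2\sigma+\zeta)$. ∎

Part (b) covers the rescaled lower ranges of every run of ASVI on the true model whose pruned trees have depth at most $d$, under any pruning and ordering strategy. Part (c) covers deep trees in noisy networks. If $f$ has $s$ leaves and all next-state tables have entries in $[\alpha,1-\alpha]$, we may take $\zeta=s(1-\alpha)^d$.

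Below, $\tilde O$ hides an absolute constant and a fixed power of $(k+1)\ln(4nAT)$. Upper bounds on time count arithmetic operations and biased coin tosses at unit cost.

**Theorem 1** *There is a learner, given only $n,A,\beta,d,k$ and $T$, such that for every depth-$k$ network, every start state and every certifiable tree $\ell$,*

$$\mathbb E\,\mathrm{Reg}(\ell)\le\tilde O\Bigl(H^2nA\sqrt{2^k\,n^{\min(d,k)}\,T}\Bigr).$$

*Its total time is $n^{2\max(d,k)}\,\mathrm{poly}(n,A,H,T)$. In particular, the bound holds for $\mathrm{Reg}(V^*)$ whenever $V^*$ agrees on $X$ with a tree of depth at most $d$.*

## 3 Maintaining Ranges without a Tree

There can be $n^{\Omega(2^d)}$ tree shapes of depth $d$, but they share only $N_d$ possible leaves. We therefore keep an upper label for every cell. Most cells are not leaves of the right tree, and the mean of the observations in such a cell can drift as behavior changes. We test each label only on the occasions when it determines the prediction. This resembles holding the highest bidder responsible in Baum's economy of rules [6]. Lowering a label only after a batch of contrary evidence follows Delayed Q-learning [22].

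A *tracker* has a parameter $c\ge1$ and a family of $N$ cells covering the states. Each cell has a label $b_C$, initially 1, and counters $w_C,D_C$, initially 0. The *envelope* is $U(x)=\max_{C\ni x}b_C$. The *leader* at $x$ is the first maximizing cell in a fixed order.

> **Input:** a state $x$ and a target $y\in[0,1]$
>
> 1. Let $C$ be the leader at $x$.
> 2. Add 1 to $w_C$, and add $b_C-y$ to $D_C$.
> 3. If $D_C\ge2c\sqrt{w_C}$, subtract $c/\sqrt{w_C}$ from $b_C$ and reset both counters to 0.
>
> **Figure 1:** Updating a Tracker

An *epoch* of $C$ consists of its updates between consecutive resets, with initialization counted as a reset. The last epoch may be incomplete. Write $U_t$ for the envelope before update $t$.

**Prop. 2** *Consider any sequence of $T'\le T$ updates $(x_t,y_t)$.*

*(a) Labels stay in $(0,1]$. If a completed epoch of length $w$ has target sum at least $w\theta-c\sqrt w$, the new label is at least $\theta$.*

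*(b) Let $h\ge1$, and let the numbers $\ell_t\in[0,U_t(x_t)]$ take at most $s$ distinct values. Then*

$$\sum_t\bigl(U_t(x_t)-y_t\bigr)\le\frac1h\sum_t\bigl(U_t(x_t)-\ell_t\bigr)+6c\sqrt{NshT'\ln(4T)}.$$

*Proof.* (a) A completed epoch with label $b$ has target sum at most $wb-2c\sqrt w$. Comparing this with $w\theta-c\sqrt w$ gives $b-c/\sqrt w\ge\theta$. Comparing it with 0 gives positivity.

(b) Consider a nonempty epoch with label $b$ and length $w$. Its sum of $b-y_t$ is at most $2c\sqrt{w-1}+1\le3c\sqrt w$. Let $\lambda$ be the largest number in $\{\ell_1,\dots,\ell_{T'}\}$ that does not exceed $b$, and put $g=b-\lambda$. Throughout the epoch, $b-\ell_t\ge g$. Its contribution to

$$\sum_t\Bigl[U_t(x_t)-y_t-\frac{U_t(x_t)-\ell_t}{h}\Bigr]$$

is therefore at most $3c\sqrt w-wg/h$. Call the epoch *costly* if this bound is positive.

A completed costly epoch lowers its label by

$$\frac c{\sqrt w}\ \ge\ \max\Bigl\{\frac g{3h},\,T^{-1/2}\Bigr\}\ \ge\ \frac{g+T^{-1/2}}{4h}.$$

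Fix a cell and a value $\lambda$. Along the corresponding costly epochs, $g+T^{-1/2}$ stays in $[T^{-1/2},2]$ and is multiplied each time by at most $1-1/(4h)$. There are consequently at most $1+2h\ln(4T)\le3h\ln(4T)$ such epochs.

In all, there are at most $3Nsh\ln(4T)$ costly epochs, of total length at most $T'$. By Cauchy–Schwarz, they contribute at most $3c\sqrt{3NshT'\ln(4T)}$. ∎

The levels $\lambda$ appear only in the proof. The tracker needs no grid of values.

We also need a concentration fact. Suppose that at each of $T$ steps, the state and the decision whether to update are determined by a history $\mathcal F_t$ that precedes $y_t$. With probability at least $1-\delta$, every completed epoch, of length $w$ say, satisfies

$$\sum_{t\text{ in the epoch}}\bigl(\mathbb E[y_t\mid\mathcal F_t]-y_t\bigr)\le\sqrt{w\ln(T^2/\delta)}.\tag{2}$$

To see this, fix a time $\tau$ and a length $w$. Select the first $w$ updates from $\tau$ onward that go to the cell leading at time $\tau$, or all of them if there are fewer. The selection is predictable, so the Azuma–Hoeffding inequality bounds the failure probability by $\delta/T^2$. A union bound over $\tau$ and $w$ gives (2).

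## 4 Learning with a Shallow Value Tree

### 4.1 The Algorithm and its Properties

In this subsection the MDP need not be a network. Assume only a *predictor* that, before each step, supplies outcome distributions $\hat P_t(\cdot\mid x_t,a)$ for all $a$. It must guarantee, on every possible trajectory,

$$\sum_{t=1}^T\ln\frac{P(o_t\mid x_t,a_t)}{\hat P_t(o_t\mid x_t,a_t)}\le\rho\tag{3}$$

for a known $\rho\ge0$.

This guarantee does not say *where* the model is wrong, so it supplies no exploration bonus. We instead obtain optimism from a tracker of values, and use the model only to compare the actions available now. The number of steps in the leader's current epoch determines how much to randomize that choice.

The action rule is inverse gap weighting [1, 13]. Pairing optimistic state values with a bandit rule is the idea behind V-learning; see Tian et al. [24] for a tabular online version. Set

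$$\Gamma=2\rho+4\ln T+2,\qquad c=5\sqrt{A\Gamma}+\sqrt{3\ln T}.$$

> Keep one tracker on the $d$-cells, with parameter $c$. At step $t$:
>
> 1. Let $C$ be the leader at $x_t$, and put $\gamma=\sqrt{A(w_C+1)/\Gamma}$.
> 2. For each $a$, let $\hat f_t(a)$ be the average of $(1-\beta)r+\beta U_t(x')$ over $\lceil T\ln(2AT^2)\rceil$ draws from $\hat P_t(\cdot\mid x_t,a)$.
> 3. Let $\hat a$ maximize $\hat f_t$, and put $\Delta(a)=\hat f_t(\hat a)-\hat f_t(a)$. Give each $a\ne\hat a$ probability $\pi_t(a)=1/(A+\gamma\Delta(a))$, and give the remainder to $\hat a$.
> 4. Execute $a_t\sim\pi_t$ and update the predictor. Update the tracker at $x_t$ with target $y_t=(1-\beta)r_t+\beta U_t(x_{t+1})$.
>
> **Figure 2:** Learning with Value Ranges

**Prop. 3** *Under (3), the algorithm of Figure 2 satisfies, for every certifiable $\ell$,*

$$\mathbb E\,\mathrm{Reg}(\ell)\le7c\sqrt{H^3\,2^dN_d\,T\ln(4T)}+3.$$

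*Proof.* Let $\mathcal F_t$ contain everything preceding the draw of $a_t$. Put $f_t(a)=B_aU_t(x_t)$, $e_t=\hat f_t-f_t$ and $S_t=\mathbb E_{\pi_t}e_t^2$.

*Prediction error.* Let

$$\chi_t=1-\mathbb E_{a\sim\pi_t}\sum_o\sqrt{P(o\mid x_t,a)\hat P_t(o\mid x_t,a)}.$$

The running product of the factors $e^{\chi_t}\sqrt{\hat P_t(o_t\mid x_t,a_t)/P(o_t\mid x_t,a_t)}$ is a supermartingale. By Markov's inequality and (3), $\sum_t\chi_t\le\rho/2+\ln T$ except with probability $1/T$.

The $\pi_t$-average of the squared total variation distance between $P$ and $\hat P_t$ is at most $2\chi_t$. By Hoeffding's inequality, all sampling errors in step 2 are at most $T^{-1/2}$ except with probability $1/T$. On these events $S_t\le4\chi_t+2/T$, and so

$$\sum_tS_t\le\Gamma.\tag{4}$$

Assume from now on (4), and (2) with $\delta=1/T$. The exceptions add at most 3 to the expected regret.

*One decision.* Let $a^*$ maximize $f_t$. Then

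$$f_t(a^*)-\mathbb E_{\pi_t}f_t=-e_t(a^*)-\Delta(a^*)+\mathbb E_{\pi_t}\Delta+\mathbb E_{\pi_t}e_t.$$

We have $\mathbb E_{\pi_t}\Delta\le(A-1)/\gamma$ and $\mathbb E_{\pi_t}e_t\le\gamma S_t/4+1/\gamma$. Every action, including $\hat a$, has $\pi_t(a)\ge1/(A+\gamma\Delta(a))$. Hence

$$|e_t(a^*)|\le\frac\gamma4\pi_t(a^*)e_t(a^*)^2+\frac1{\gamma\pi_t(a^*)}\le\frac\gamma4S_t+\frac A\gamma+\Delta(a^*).$$

Adding these bounds gives

$$BU_t(x_t)-\mathbb E[y_t\mid\mathcal F_t]\le\frac{2A}\gamma+\frac\gamma2S_t.\tag{5}$$

*The ranges remain sound.* At the $i$th step of an epoch, $\gamma=\sqrt{Ai/\Gamma}$. By (4), the right side of (5) sums to at most $4\sqrt{A\Gamma w}+\frac12\sqrt{A\Gamma w}$ over an epoch of length $w$. Together with (2), this shows that every completed epoch satisfies

$$\sum y_t\ge\sum BU_t(x_t)-c\sqrt w.\tag{6}$$

For each cell meeting $X$, put $\theta_C=\min_{C\cap X}BL$. Then $L(x)=\max_{C\ni x}\theta_C$, and initially $b_C\ge\theta_C$. As long as all these inequalities hold, $U_t\ge L$ on $X$. So $BU_t(x_t)\ge\theta_C$ whenever $C$ leads. By (6) and Prop. 2(a), the next lowering preserves the inequalities. Thus $U_t\ge L\ge\ell$ on $X$ at all times.

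*Regret.* Put $p_t=U_t(x_t)$. The value $U_t(x_{t+1})$ exceeds $p_{t+1}$ by at most the label decrease at step $t$. These decreases total at most $\min(N_d,T)\le\sqrt{N_dT}$. Since $p_{T+1}\le1=p_1$,

$$\sum_t(p_t-y_t)\ge\frac1H\sum_t(p_t-r_t)-\sqrt{N_dT}.$$

Apply Prop. 2(b) with $h=H$, $s=2^d$ and $\ell_t=\ell(x_t)$. The terms $\frac1H\sum_tp_t$ cancel, leaving

$$\frac1H\,\mathrm{Reg}(\ell)\le6c\sqrt{2^dN_dHT\ln(4T)}+\sqrt{N_dT}.\qquad∎$$

If $P$ belongs to a known finite class $\mathcal M$, Bayesian prediction from a uniform prior satisfies (3) with $\rho=\ln|\mathcal M|$. For constant $d$, regret is therefore polynomial in the description length of the model, even with deep tables or correlated effects. Efficient prediction needs more structure.

### 4.2 Predicting an Unknown Network

We use the specialist method of Freund et al. [14], separately for each action $a$ and coordinate $j$. Every $k$-cell $C$ starts with weight $\omega_C=1$. If action $a$ has been taken $m$ times in $C$, and bit $j$ came out as $v$ on $m_v$ of them, the cell predicts $q_C(v)=(m_v+1)/(m+2)$. At state $x$ we predict

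$$\hat p(v)=\frac{\sum_{C\ni x}\omega_Cq_C(v)}{\sum_{C\ni x}\omega_C}.$$

After taking $a$ and observing $v$, we multiply the weight of each $C\ni x$ by $q_C(v)/\hat p(v)$. The distribution $\hat P_t$ is the product of the coordinate predictions.

**Prop. 4** *For a depth-$k$ network, this predictor satisfies (3) with $\rho=(n+1)A2^k\ln(N_k(T+1))$.*

*Proof.* Updates preserve the total weight $N_k$. Thus $\prod q_C/\hat p\le N_k$, where the product runs over the visits to any one cell $C$. Let $C$ be a leaf of the true table, with entry $p$, and suppose its $m$ visits produced $i$ ones. Then

$$\prod q_C=\frac1{(m+1)\binom mi}\ge\frac{p^i(1-p)^{m-i}}{T+1}.$$

So the leaf contributes at most $\ln(N_k(T+1))$ to (3). There are $(n+1)A2^k$ leaves. ∎

With this predictor, $c=\tilde O(A\sqrt{n2^k})$, and a step costs $(N_d+N_k)\,\mathrm{poly}(n,A,T)$. Prop. 3 and (1) prove Theorem 1 for $d\le k$.

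## 5 Learning with Shallow Action Trees

When $k<d$, we cannot afford to test all $d$-cells by acting. We use experience to narrow ranges for the probabilities, and test the value labels in simulation. The simulation must never leave $X$, since the value tree need not be accurate elsewhere.

### 5.1 Ranged Networks

For each action $a$, coordinate $j$ and bit $v$, keep a tracker on the $k$-cells with parameter $c_0=\sqrt{\ln(2(n+1)AT^3)}$. Whenever $a_t=a$, update it at $x_t$ with target $\mathbf 1[o_{t,j}=v]$. Let $u^t_{a,j,v}$ be its envelope before step $t$. The ranges are *valid* at time $t$ if $u^t_{a,j,v}(x)\ge P_j(v\mid x,a)$ for all arguments. Their total width is

$$\mu_t(x,a)=\sum_{j=0}^n\max\{0,\ u^t_{a,j,0}(x)+u^t_{a,j,1}(x)-1\}.$$

**Prop. 5** *For a depth-$k$ network and any way of choosing actions, with probability at least $1-1/T$ the ranges are always valid and*

$$\sum_t\mu_t(x_t,a_t)\le34c_0(n+1)\sqrt{A2^kN_kT\ln(4T)}.$$

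*Proof.* Apply (2) to each tracker with $\delta=1/(2(n+1)AT)$. In an epoch of a true leaf, every target has conditional mean equal to that leaf's probability. Prop. 2(a) keeps its label at or above this probability, which gives validity.

Fix $a$ and $j$. Let $W$ be the sum of the widths of coordinate $j$ over the $T_a$ uses of $a$. Apply Prop. 2(b) to both trackers, with $h=2$, $s=2^k$ and $\ell_t=P_j(v\mid x_t,a)$. The two targets sum to 1, as do the two probabilities. Adding the inequalities gives

$$W\le W/2+12c_0\sqrt{2\cdot2^kN_kT_a\ln(4T)}.$$

Sum over $j$ and $a$, using $\sum_a\sqrt{T_a}\le\sqrt{AT}$. ∎

The ranges define an optimistic MDP $\bar M_t$, in the spirit of R-max [8]. Independently, each coordinate takes value $v$ with probability $1-u^t_{a,j,1-v}(x)$ and is otherwise undetermined. If some coordinate is undetermined, the reward is 1 and the process enters an absorbing state $\top$, where it earns 1 forever. If invalid ranges make the two probabilities sum to more than 1, we draw that bit arbitrarily.

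Give $\top$ value 1, and write $\bar B_a$ and $\bar V^\pi$ for backups and policy values in $\bar M_t$. With valid ranges, no ordinary outcome is more likely than under $P$, and $\top$ is entered with probability at most $\mu_t(x,a)$. Hence $\bar M_t$ stays in $X\cup\{\top\}$, and every $V$ with values in $[0,1]$ satisfies

$$B_aV\le\bar B_aV\le B_aV+\mu_t(\cdot,a).\tag{7}$$

### 5.2 Planning along Trajectories

The planner is a form of real-time dynamic programming [5] in which each correction applies to a whole cell. Compare the constraint propagation of [25]. Given an accuracy $\varepsilon\in(0,1)$, put $\eta=\varepsilon/(6H)$.

For a function $V$, let $\pi_V$ be the following stationary randomized policy. At state $y$, estimate every $\bar B_aV(y)$ from $m$ fresh simulated outcomes, and take an action with the largest estimate. An *alarm* occurs if that estimate is below $V(y)-2\eta$.

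> **Input:** $\bar M_t$ and a state $x$
>
> 1. Label every $d$-cell with 1. Let $V$ denote the envelope of these labels.
> 2. Simulate $\pi_V$ from $x$ for $\lceil H\ln(1/\eta)\rceil$ steps, independently $m'$ times.
> 3. At the first alarm, subtract $\eta$ from the label of the leader at that state and restart step 2.
> 4. If no alarm occurred, return $\pi_V$.
>
> **Figure 3:** Planning in a Ranged Network

**Prop. 6** *For suitable $m$ and $m'$, the planner takes time $N_d(N_d+N_k)\,\mathrm{poly}(n,A,H,1/\varepsilon,\ln(1/\delta))$. If the ranges are valid and $x\in X$, then with probability at least $1-\delta$ its output satisfies $\bar V^\pi(x)\ge L(x)-\varepsilon$.*

*Proof.* An alarm requires a label above $2\eta$, so there are at most $Q=\lceil N_d/\eta\rceil+1$ rounds of step 2. Take $m'=\lceil\ln(2Q/\delta)/\eta\rceil$. Except with probability $\delta/2$, a simulated trajectory of the returned policy has alarm probability at most $\eta$.

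Call an estimate *bad* if its error exceeds $\eta$. By Hoeffding's inequality, taking $m$ to be $\eta^{-2}$ times a logarithmic factor ensures two things. The whole computation contains a bad estimate with probability at most $\delta/2$, and a single trajectory contains one with probability at most $\eta$. These choices give the time bound.

Suppose the computation has no bad estimate. We show inductively that each label remains at least $\theta_C=\min_{C\cap X}BL$. At an alarm at $y\in X$ with leader $C$, (7) gives

$$\theta_C\le BL(y)\le\max_a\bar B_aV(y)<V(y)-\eta.$$

The right side is the new label. Hence the final $V$ satisfies $V\ge L$ on $X$.

For a fresh trajectory $(y_i,a_i)$ of $\pi=\pi_V$ from $x$, telescoping gives

$$V(x)-\bar V^\pi(x)=\mathbb E\sum_{i\ge0}\beta^i\bigl(V(y_i)-\bar B_{a_i}V(y_i)\bigr).$$

Each difference is at most 1, and at most $3\eta$ when there is no alarm or bad estimate. Trajectories with either event within the simulated length contribute at most $2\eta H$. The remaining tail contributes at most $\eta H$. The total is at most $6\eta H=\varepsilon$. ∎

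### 5.3 The Algorithm and its Properties

The learner updates its probability trackers after every real step. It *replans* at step 1, and independently with probability $1-\beta$ at each later step. To replan at time $t$, it saves a copy of $\bar M_t$ and calls the planner from $x_t$ with $\varepsilon=\delta=1/T$. It follows the returned policy, computed from the saved copy, until it next replans. Call this run of steps a *segment*.

**Prop. 7** *For a depth-$k$ network and every certifiable $\ell$, this learner satisfies*

$$\mathbb E\,\mathrm{Reg}(\ell)\le O\Bigl(Hn\sqrt{A2^kN_kT}\,\ln(4nAT)+H^2n\min(AN_k,T)\Bigr).$$

*Proof.* For the analysis, let the last segment continue beyond $T$ until it ends. If step $\tau$ lies in the segment begun at $t$, put $\mu'_\tau=\mu_t(x_\tau,a_\tau)$.

Suppose a segment begins at $t$ with valid ranges and a successful call to the planner. It includes step $t+i$ with probability $\beta^i$, independently of the policy's trajectory. Iterating (7) with $V=\bar V^\pi$, and conditioning on the history through the call, gives

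$$H\bigl(\ell(x_t)-1/T\bigr)\le H\bar V^\pi(x_t)\le\mathbb E\sum_{\tau\text{ in the segment}}(r_\tau+H\mu'_\tau).$$

For each $t$, the probability of invalid ranges or a failed call is at most $2/T$. In that case the inequality between the outer terms fails by at most $H$.

Let $I_t$ indicate replanning at $t$. It is independent of $x_t$, so $H\,\mathbb E[I_t\ell(x_t)]\ge\mathbb E\,\ell(x_t)$. The expected number of steps beyond $T$ is at most $H$, and $\mu'_\tau\le n+1$. Summing over segments therefore gives

$$\mathbb E\,\mathrm{Reg}(\ell)\le H\,\mathbb E\sum_{\tau\le T}\mu'_\tau+O(H^2n).$$

The excess of $\mu'_\tau$ over $\mu_\tau(x_\tau,a_\tau)$ is at most the total decrease of tracker labels earlier in its segment. Each decrease affects at most $H$ further steps in expectation. All the decreases together total at most $2(n+1)\min(AN_k,T)$. Prop. 5 bounds the remaining sum, and its exceptional event adds at most $n+1$ to that sum's expectation. ∎

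Since $\min(AN_k,T)\le\sqrt{AN_kT}$, Props. 6 and 7 and (1) prove Theorem 1 for $k<d$.

## 6 Limits on Experience and Computation

Let $\mathcal N(d,k)$ be the class of depth-$k$ networks, with start states, whose optimal value function agrees on $X$ with a tree of depth at most $d$.

### 6.1 Regret

We embed the usual bandit lower bound [3] in a network for which both kinds of tree are shallow.

**Prop. 8** *Let $q=\min(d,k)\ge1$ and $m=\lfloor2(n-q)/(q(q+1))\rfloor\ge3$. Take $A=2m$, $\beta\ge1-1/(2q)$ and $T\ge(q+1)m^{q+1}$. For every learner, some member of $\mathcal N(d,k)$ gives*

$$\mathbb E\,\mathrm{Reg}(V^*)\ge\frac1{64}\sqrt{\frac{m^{q+1}T}{q+1}}.$$

*For fixed $q$, this is $\Omega(\sqrt{n^qAT})$.*

*Proof.* Reachable states are words of length at most $q$ over $m$ letters, beginning with the empty word. A word $u$ of length $l\ge1$ sets a flag $F_l$ and the variables $z_{l,i,u_i}$ for $i\le l$. All other variables are 0. This uses $q+mq(q+1)/2\le n$ variables.

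Action $\mathrm{start}(j)$ produces the word $j$. Action $\mathrm{extend}(j)$ appends $j$ to a word of length between 1 and $q-1$, and otherwise produces the empty word. Every next-state variable is a constant or a copy of one variable.

Fix a hidden word $u^*$ of length $q+1$. All rewards have mean $1/2$, except that $\mathrm{extend}(u^*_{q+1})$ at $u^*_1\cdots u^*_q$ has mean $1/2+\varepsilon$. The reward trees have depth at most $q$. Put

$$g_l=\frac{(1-\beta)\varepsilon\beta^{q-l}}{1-\beta^{q+1}}.$$

The Bellman equation is solved by the value $1/2+g_l$ on the prefix of $u^*$ of length $l$, and $1/2+g_0$ on all other words.

Define trees $\mathcal T_l$ recursively, with $\mathcal T_0$ the constant $1/2+g_0$. The tree $\mathcal T_l$ tests $z_{l,1,u^*_1}$, and continues with $\mathcal T_{l-1}$ if it is 0. Otherwise it tests $z_{l,i,u^*_i}$ for $2\le i\le l$. It returns $1/2+g_l$ if all are 1, and $1/2+g_0$ if not. Then $\mathcal T_q$ has depth $q$ and computes $V^*$ on $X$.

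Put $M=m^{q+1}$, $K=T/(q+1)$ and $\varepsilon=\sqrt{M/K}/16$. Extending a word of length $q$ *tries* a word of length $q+1$, and at most $K$ tries occur. Choose $u^*$ so that its number $Z$ of tries has expectation at most $K/M$ when all rewards are fair coins.

The relative entropy from that process to the one with hidden word $u^*$ is at most $4\varepsilon^2K/M$. By Pinsker's inequality, the latter process has

$$\mathbb EZ\le K/M+K\sqrt{2\varepsilon^2K/M}\le K/4.$$

Since $\beta^q\ge1/2$, we have $g_0\ge\varepsilon/(2(q+1))$. The expected regret is at least $g_0T-\varepsilon\,\mathbb EZ\ge\varepsilon K/4$. ∎

### 6.2 Running Time

We use two hypotheses.

- The *randomized exponential time hypothesis* says that for some $\epsilon>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{\epsilon\nu})$. Calabro et al. [9] show that this implies the same statement, possibly with a smaller $\epsilon$, for formulas promised to have at most one solution.
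- The *sparse noisy parity hypothesis* concerns samples $(x,y)$ with $x$ uniform in $\{0,1\}^n$. Either $y$ is an unknown parity of $k$ coordinates, flipped with probability $1/4$, or it is an independent fair bit. The hypothesis says that the two cases cannot be distinguished with constant advantage in time $f(k)n^{o(k)}$, for any $f$.

Call a family of learners *fast in a parameter $p$* if there are constants $\alpha,b>0$ and functions $f$ and $g(p)=o(p)$ with

$$\mathbb E\,\mathrm{Reg}(V^*)\le f(p)(nA)^{g(p)}T^{1-\alpha},\qquad \text{time}\le f(p)(nA)^{g(p)}T^b.$$

**Prop. 9** *Let $\beta=1/2$.*

*(a) Under the randomized exponential time hypothesis, no family of learners for $\mathcal N(d,6)$ is fast in $d$, even if it is given the network.*

*(b) Under the sparse noisy parity hypothesis, no family of learners for $\mathcal N(0,k)$ is fast in $k$.*

*Proof.* (a) Take a 3-CNF formula with at most one solution. Split its $\nu$ variables into $\kappa\ge3$ blocks, each with at most $m=2^{\lceil\nu/\kappa\rceil}$ assignments. Put $J=\kappa+\binom\kappa3$.

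The state has a variable $z_{i,v}$ for each assignment $v$ of each block $i$, a flag *ok*, and a unary clock of $J$ bits. Initially only *ok* is set. The action *reset* restores this state. Every other action advances the clock, up to $J$, by shifting in a 1. It also clears *ok* unless it is due at the current clock reading. These actions are:

- $\mathrm{pick}(i,v)$, which is due at reading $i-1$ and sets $z_{i,v}$.
- A *check* action for each triple of blocks and each joint assignment satisfying all clauses within that triple. Each triple is due at its own reading among $\kappa,\dots,J-1$. The action clears *ok* unless the three corresponding $z$ variables are set.

Other variables persist. The reward is 1 exactly when *ok* is set and the clock reads $J$. Testing a clock reading takes at most two bits, so all tables have depth at most 6. Also $nA=O_\kappa(m^4)$. A reward can occur only if the picks satisfy the formula.

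Suppose there is a solution. Call a reachable state *live* if *ok* is set and all picks so far agree with it. By uniqueness, other states earn nothing until a reset. The Bellman equation is solved by

$$g_t=\frac{(1-\beta)\beta^{J-t}}{1-\beta^{J+1}}$$

on the live state with reading $t$, and $\beta g_0$ elsewhere. A tree computes this by testing *ok*, finding the reading by binary search, and testing at most $\kappa$ picks. Since $J+1\le2^\kappa$, its depth is at most $d=2\kappa+1$. Moreover, $V^*\ge2^{-J-2}$ throughout $X$.

Run a fast learner with $T=\lceil(2^{J+3}f(d)(nA)^{g(d)})^{1/\alpha}\rceil$, stopping it if it exceeds its time bound. On a satisfiable formula, its expected average reward is at least $2^{-J-3}$. It therefore earns some reward with at least that probability, and $O_\kappa(1)$ repetitions decide satisfiability. The total time is

$$O_\kappa\bigl(2^{O((1+g(2\kappa+1))\nu/\kappa)}\bigr).$$

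For a large enough constant $\kappa$, this contradicts the hypothesis.

(b) Let every next state be uniform, and let the actions be 0 and 1. The mean reward is $3/4$ if the action equals the hidden parity of the current state, and $1/4$ otherwise. This is a depth-$k$ network with $V^*=3/4$.

Simulate it from samples $(x_t,y_t)$ by paying $\mathbf 1[a_t=y_t]$. For a fast learner, some $T\ge200$ of size $O_k(n^{o(k)})$ makes the expected regret at most $T/16$. The average reward then reaches $5/8$ with probability at least $1/6$. With independent fair labels, that probability is at most $e^{-T/32}<0.01$. This distinguishes the two cases in time $O_k(n^{o(k)})$. ∎

## 7 Concluding Remarks

A shallow value tree helps a learner that never identifies it. When the probability tables are deeper, the value tree limits the exploration required. When they are shallower, it allows planning in time $n^{O(d)}$, while regret does not depend on $d$.

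Several questions remain. We have not found the best polynomial factors in $n$, $A$ and $H$, or the best constant in the exponent of the running time. Our learners are given the two depths, and they maintain labels on overlapping cells in place of a single tree. Finally, the value trees in Props. 8 and 9(a) are exact only on reachable states, which is all that Theorem 1 requires. Those two lower bounds make no claim about networks whose value function is shallow on every assignment.

## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[2] M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: Basic properties and convergence analysis. *SIAM J. Control Optim.*, 47, 2008.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32, 2002.

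[4] F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.

[5] A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72, 1995.

[6] E. B. Baum. Toward a model of mind as a laissez-faire economy of idiots. *ICML*, 1996.

[7] C. Boutilier and R. Dearden. Approximating value trees in structured dynamic programming. *ICML*, 1996.

[8] R. I. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3, 2002.

[9] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of unique k-SAT: An isolation lemma for k-CNFs. *J. Comput. Syst. Sci.*, 74, 2008.

[10] Z. Deng, S. Devic, and B. Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. *AISTATS*, 2022. arXiv:2107.05187.

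[11] C. Diuk, L. Li, and B. R. Leffler. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *ICML*, 2009.

[12] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[13] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[14] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[15] N. Golowich, A. Moitra, and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*, 2024. arXiv:2309.09457.

[16] Z. D. Guo and E. Brunskill. Sample efficient feature selection for factored MDPs. arXiv preprint, 2017.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

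[18] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

[19] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. *NIPS*, 2014.

[20] A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. *NeurIPS*, 2021.

[21] A. L. Strehl, C. Diuk, and M. L. Littman. Efficient structure learning in factored-state MDPs. *AAAI*, 2007.

[22] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

[23] I. Szita and A. Lőrincz. Optimistic initialization and greediness lead to polynomial time learning in factored MDPs. *ICML*, 2009. arXiv:0904.3352.

[24] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021. arXiv:2010.15020.

[25] Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.*, 42, 2017. arXiv:1307.4847.
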